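# One Complete Finite Prefix for Any Number of Tokens: Decidability for Petri Nets with Unordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete finite prefix of the symbolic unfolding describes all reachable markings of a high-level Petri net, but it can only do so if the number of tokens is bounded. We ask when one finite prefix, taken up to exchanging input tokens, is complete for every number of such tokens. We answer this for nets with unordered data, where each token carries one name and guards test names for equality. Such a prefix exists if and only if the gain of every self-covering run has a multiple that can be produced from input tokens alone. This condition is decidable, and the prefix is computable when it exists. If all instances of the net are bounded, the same condition decides whether they have complete prefixes of polynomial size that treat input tokens symmetrically. Existence remains decidable for inputs with pairwise distinct names, provided that transitions invent no names.

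**Keywords:** High-level Petri Nets, Unfoldings, Parameterized Verification, Unordered Data

## Introduction

The unfolding of a Petri net represents its runs as partial orders. McMillan [19] showed that, for a bounded net, a finite prefix of the unfolding represents all reachable markings. Esparza, Römer and Vogler [9] showed how to keep this prefix small. The method is valued for its behavior on scalable systems: with $n$ concurrent components, the prefix can be polynomial in $n$ while the state space is exponential.

Chatain and Jard [5] defined *symbolic* unfoldings of high-level nets, where one event stands for many firing modes. Würdemann, Chatain, Haar and Panneke [22] constructed complete finite prefixes of these unfoldings for safe nets. They observed that one prefix can serve for every size of the color set. They also proved that a complete finite prefix exists exactly when all reachable markings can be reached with a bounded number of firings. In their theory the data may scale, but the number of tokens, and hence of components, may not.

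In this paper the number of tokens scales. Some places receive arbitrarily many input tokens, and we ask whether finitely many kinds of events form a complete prefix for all instances at once. We call this a *uniform complete finite prefix*. We study nets with unordered data [18], which include P/T nets and population protocols with unordered data [3]. A recent preprint shows that their reachability problem is undecidable [6].

Our main result (Theorem 6) is that the existence of a uniform complete finite prefix is decidable for these nets. No safeness or boundedness is assumed, and the fixed part of the initial marking is arbitrary. The proof gives a criterion that extends the boundedness criterion of Karp and Miller [15]. A net is bounded if no self-covering run gains anything. It has a uniform prefix if every such gain has a multiple that can be produced from input tokens alone.

We derive two consequences. For families of bounded nets, it is decidable whether there are symmetric complete prefixes of polynomial size (Theorem 19). Existence of a uniform prefix is also decidable when the inputs are distinct identifiers and transitions only pass on names they have consumed (Theorem 20).

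Unfoldings of unbounded systems were used in [1, 7, 13] for questions such as coverability and boundedness. Diameter bounds independent of the number of processes are known for threshold automata under accelerated steps [16]. For P/T nets, our condition turns out to be a special form of semilinearity of the reachability set, and semilinearity is decidable by Hauschildt's theorem [12].

Several of our tools are borrowed. Histograms, and the merging of lightly used names, come from Hofman, Leroux and Totzke [14]. Lemma 10 and Corollary 11 are forms of the Noetherianity theorem of Draisma, Eggermont, Krone and Leykin [8]. Section 6 adapts the reachability argument of Fraca and Haddad for continuous nets [10], which was applied to multiples of markings in [2] and to data in [11]. The main new steps are Propositions 14 and 17.

## 1. Nets with names & uniform prefixes

### 1.1. Nets with names

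Fix a countably infinite set $\mathbb A$ of *names*. A *net with names* is a finite high-level net structure [22] with color set $\mathbb A$ whose guards are Boolean combinations of equalities between variables. Let $P$ be its set of places.

A *marking* is a map $M:\mathbb A\to\mathbb N^P$ with finite support, and $|M|$ is its number of tokens. A *renaming* is a permutation $\pi$ of $\mathbb A$ that moves finitely many names. It acts by $(\pi M)(\pi a)=M(a)$. It *fixes* a set if it fixes each of its elements. For a set $G$ of markings, $\langle G\rangle$ is the set of finite sums of renamed members of $G$, including the empty marking $0$.

When reasoning about runs, we split each transition according to which of its variables are equal. A transition $t$ then has no guard and has $k_t\ge1$ *roles* $(t,1),\dots,(t,k_t)$. A *firing* assigns pairwise distinct names to these roles. The name playing role $q$ loses $\mathrm{pre}(q)\in\mathbb N^P$ and gains $\mathrm{post}(q)\in\mathbb N^P$. A *step* is a finite multiset of firings whose input tokens are jointly present.

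Reachability is written $M\to^*M'$. It is preserved by renaming and by adding a marking to both sides. Let $w$ be the largest number of tokens consumed by a transition.

**Definition 1 (Parameterized net).** A *parameterized net* $N$ consists of a net with names in which every transition consumes a token, a marking $M_0$, and a set $I\subseteq P$ of *input places*. For $\nu\in\mathbb N^I$, the initial markings of the *instance* $N_\nu$ are obtained by adding to $M_0$, on each $p\in I$, exactly $\nu(p)$ tokens with arbitrary names.

**Example 2.** Requests carry keys and arrive on the input place $\mathit{req}$. They are served under a lock or in pairs. We take $M_0=\mathit{idle}(o)$ and the transitions

$$
\begin{aligned}
\mathsf{acquire}:\quad&\mathit{req}(x)+\mathit{idle}(z)\to\mathit{cs}(x)+\mathit{busy}(z),\\
\mathsf{release}:\quad&\mathit{cs}(x)+\mathit{busy}(z)\to\mathit{done}(x)+\mathit{idle}(z),\\
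\mathsf{same}:\quad&\mathit{req}(x)+\mathit{req}(y)\to\mathit{done}(x)+\mathit{done}(y)\quad\text{if }x=y,\\
\mathsf{diff}:\quad&\mathit{req}(x)+\mathit{req}(y)\to\mathit{done}(x)+\mathit{done}(y)\quad\text{if }x\ne y.
\end{aligned}
$$

In every instance, every reachable marking is reached within three steps. Without $\mathsf{same}$, serving $n$ equal keys takes $2n$ steps. Without $\mathsf{diff}$, the same holds for $n$ distinct keys.

### 1.2. Uniform prefixes

We use the symbolic unfolding of $N_\nu$ as defined in [5, 22]. It starts with one condition for each token of $M_0$, and with $\nu(p)$ *input conditions* of unconstrained color for each $p\in I$. An *instantiated configuration* is a causally closed, conflict-free set of events with a consistent choice of modes. It can be fired in any order that respects causality. Conversely, every run lifts to an instantiated configuration, for any choice of the tokens it consumes.

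A prefix is *complete* if every reachable marking is represented by one of its instantiated configurations, in such a way that every enabled firing is matched by an event of the prefix.

The *depth* of an event is the length of a longest causal chain of events ending in it. Its *shape* is the isomorphism class of its causal past, including the event itself and the adjacent conditions. Isomorphisms preserve labels and arc variables, fix the conditions of $M_0$, and map input conditions to input conditions. There are finitely many shapes of each depth.

**Definition 3 (Uniform prefix).** A *uniform complete finite prefix* of $N$ is a finite set of shapes such that, for every $\nu$, the events with these shapes form a complete prefix of the symbolic unfolding of $N_\nu$.

An *open net* is a net with names that has one initial marking $M_0$ and may have transitions that consume nothing. It has *bounded depth* if, for some $d$, every reachable marking is reachable within $d$ steps.

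From $N$ we form an open net $N^+$. For each $p\in I$ we add a place $\hat p$ and a transition that consumes nothing and puts one token on $p$ and one on $\hat p$, with unconstrained names. The place $\hat p$ counts the inputs.

**Lemma 4.** The following are equivalent.

1. $N$ has a uniform complete finite prefix.
2. For some $d$, every reachable marking of every instance is reachable in that instance within $d$ steps.
3. $N^+$ has bounded depth.

*Proof.* A configuration whose events have depth at most $d$ can be fired in $d$ steps, level by level. Conversely, $d$ steps lift to such a configuration. So (1) implies (2), and under (2) the shapes of depth at most $d+1$ form a uniform prefix.

Let $L$ be any marking of the new places with $\nu(p)$ tokens on each $\hat p$. If $N_\nu$ reaches $M$ in $d$ steps, then $N^+$ reaches $M+L$ in $d+1$ steps. If $N^+$ reaches $M+L$ in $d$ steps, then $N_\nu$ reaches $M$ in $d$ steps, by providing the inputs at the start. Hence (2) and (3) are equivalent. ∎

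## 2. A criterion for uniform prefixes

In Sections 2–6 we fix an open net. Let $\mathcal R$ be the set of markings reachable from $M_0$, and $\mathcal F$ the set of those reachable from $0$. Let $\mathcal R_k$ and $\mathcal F_k$ be the subsets reached with at most $k$ firings.

The set $\mathcal F$ is closed under sums and renamings, and $M\to^*M+z$ for every $M$ and every $z\in\mathcal F$. The set $\mathcal R$ is closed under renamings that fix $\operatorname{supp}M_0$. A place is *free* if some member of $\mathcal F$ marks it. Every marking $r$ of the free places lies below some $z\in\mathcal F$ with $|z|=O(|r|)$.

Let $E$ be a finite set of names and $n\ge1$. We write $n\cdot_E x$ for a sum of $n$ copies of the marking $x$, obtained by renamings that fix $E$ and give the copies disjoint supports outside $E$. Thus names in $E$ accumulate tokens, while all other names are replicated.

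**Definition 5 (Pump).** Let $E\supseteq\operatorname{supp}M_0$ be finite. The pair $(x,E)$ is a *pump* if there are $y\in\mathcal R$ and a renaming $\pi$ fixing $E$ such that

$$y\to^*\pi y+x\qquad\text{and}\qquad \operatorname{supp}x\cap\operatorname{supp}\pi y\subseteq E .$$

The pump is *parallel* if $n\cdot_E x\in\mathcal F$ for some $n\ge1$.

**Theorem 6.** For an open net with names, the following are equivalent.

- **(i)** The net has bounded depth.
- **(ii)** Every pump is parallel.
- **(iii)** $\mathcal R=\mathcal R_k+\langle\mathcal F_k\rangle$ for some $k$.

These conditions are decidable. Consequently, it is decidable whether a parameterized net has a uniform complete finite prefix, and one can be computed if it exists.

Condition (iii) implies (i), since the summands can be produced concurrently within $k$ steps. Section 3 proves that (i) implies (ii). Sections 4 and 5 prove that (ii) implies (iii). Section 6 gives the algorithm.

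**Example 7.** In $N^+$ for Example 2, serving one request under the lock gains $x=\mathit{done}(a)+\widehat{\mathit{req}}(a)$, where $a\neq o$. Both $(x,\{o\})$ and $(x,\{o,a\})$ are pumps. The first is parallel because of $\mathsf{diff}$, and the second because of $\mathsf{same}$.

## 3. Histograms & necessity of the criterion

### 3.1. Histograms

Consider a finite set of *templates* $t$, each with $k_t\ge1$ roles, and let $Q$ be the set of all roles. Templates will be transitions, or nonzero markings with one role for each name in their support. An *occurrence* of a template assigns distinct names to its roles. The *histogram* $H:\mathbb A\to\mathbb N^Q$ of a finite multiset of occurrences counts how often each name plays each role.

A finitely supported family $H$ of vectors indexed by $Q$ is *balanced* if, for each $t$, all roles of $t$ have the same total $n_t$. The *load* of a name $a$ for $t$ is $\sum_iH(a)(t,i)$.

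**Lemma 8** ([14, Theorem 3], [8, Proposition 3.1])**.** A finitely supported $H:\mathbb A\to\mathbb N^Q$ is a histogram if and only if it is balanced and every load for $t$ is at most $n_t$, for all $t$.

We remove the load condition by introducing $2|Q|+1$ *sorts*. A *sorted template* is a template with distinct sorts assigned to its roles. A vector indexed by the roles of sorted templates is *pure* if all roles occurring in it have the same sort.

**Lemma 9.** The histograms are exactly the families obtained from balanced families of pure vectors by forgetting sorts.

*Proof.* A pure vector contains at most one of the roles of each sorted template. A balanced family of pure vectors therefore satisfies the load condition, and Lemma 8 applies.

Conversely, let $H$ be a histogram. Partition its support into singletons. Repeatedly merge two classes that both have total load at most $n_t/2$ for every $t$. At the end, at most one such class remains. For each $t$, fewer than $2k_t$ classes have load above $n_t/2$. So there are at most $2|Q|+1$ classes, which we use as sorts.

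The sums of $H$ over the classes satisfy the conditions of Lemma 8. They thus come from a multiset of sorted templates. Distribute the roles of these sorted templates among the names of each sort, as prescribed by $H$. ∎

**Lemma 10.** For $n=1,2,\dots$, let $H_n$ be a histogram supported in a finite set $A_n$. Let each $a\in A_n$ carry a label from a fixed finite set and a vector $v_n(a)\in\mathbb N^m$, with $m$ fixed. Then there are $n<n'$ and a renaming $\pi$ such that:

- $\pi$ maps $A_n$ into $A_{n'}$ and preserves labels;
- $v_n(a)\le v_{n'}(\pi a)$ for all $a\in A_n$;
- $H_{n'}-\pi H_n$ is a histogram.

*Proof.* Lift each $H_n$ by Lemma 9. The lemmas of Dickson and Higman give $n<n'$ and a label-preserving injection $A_n\to A_{n'}$ under which neither the vectors $v_n(a)$ nor the lifted vectors decrease. The difference of the lifted families is balanced and consists of pure vectors. ∎

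**Corollary 11.** Let $G$ be a finite set of markings and $E$ a finite set of names. Let $x_n=r_n+g_n$, where the $r_n$ are markings of bounded size and $g_n\in\langle G\rangle$. Then $x_{n'}-\pi x_n\in\langle G\rangle$ for some $n<n'$ and some renaming $\pi$ fixing $E$.

*Proof.* We may assume that $|r_n|$ is constant. Apply Lemma 10 with the nonzero members of $G$ as templates, with $v_n=r_n$, and with a separate label for each name in $E$. Then $\pi r_n\le r_{n'}$, so these two markings are equal. ∎

### 3.2. Necessity

**Proposition 12.** Let $(x,E)$ be a pump, witnessed by $y$. Let $y_n=y+n\cdot_E x$, where the copies of $x$ share no name with $y$ outside $E$. Then $y_n\in\mathcal R$. If the pump is not parallel, the number of steps needed to reach $y_n$ tends to infinity.

*Proof.* Start from $y_0=y$. To pass from $y_n$ to $y_{n+1}$, first rename the copies of $x$ so that they avoid $\pi y+x$ outside $E$. Then fire $y\to^*\pi y+x$ and apply $\pi^{-1}$.

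Suppose that infinitely many $y_n$ are reached in $d$ steps, some possibly empty. Take the pairs $(i,t)$ with $i\le d$ as templates, where $i$ is the number of the step. Let $H_n$ be the histogram of the run to $y_n$. Let $A_n$ consist of $E$, $\operatorname{supp}y$ and the names in this run. Let $v_n(a)$ list, for each $i$, the tokens of name $a$ that are present before step $i$ and are not consumed by it. Give each name in $E\cup\operatorname{supp}y$ its own label, and label every other name $a$ by $y_n(a)$. This uses finitely many labels.

Lemma 10 gives $n<n'$ and a renaming $\rho$. The histogram $H_{n'}-\rho H_n$ describes $d$ multisets of firings. The tokens consumed and produced depend linearly on the histogram. Hence these multisets lead from $M_0-\rho M_0=0$ through the differences of the intermediate markings of the two runs. Each is enabled, because $v_{n'}\ge\rho v_n$.

Thus $y_{n'}-\rho y_n\in\mathcal F$. Since $\rho$ preserves labels, this marking is $(n'-n)\cdot_E x$. ∎

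## 4. Generating the markings reachable from zero

We assume (ii) and prove that $\mathcal F=\langle G\rangle$ for a finite set $G$. The templates are now the transitions that fire in some run from $0$. They consume only from free places.

### 4.1. Units, threads and blocks

A *local run* is a sequence of roles $q_1\dots q_\ell$ such that the vectors $m_0=0$ and $m_i=m_{i-1}-\mathrm{pre}(q_i)+\mathrm{post}(q_i)$ satisfy $m_{i-1}\ge\mathrm{pre}(q_i)$. In a run from $0$, every name performs a local run.

We use two linear maps on vectors of sorted roles. The map $\mathrm{eff}$ sums $\mathrm{post}-\mathrm{pre}$. The map $b$ lists the differences between the multiplicities of roles of the same sorted template. A family is balanced exactly when its values under $b$ sum to zero.

For each sort, the pure vectors of that sort with $\mathrm{eff}\ge0$ form a finitely generated monoid, by Gordan's lemma. Fix finitely many nonzero generators for each sort. Call them *units*, and let $J$ be the set of all units. The maps $\mathrm{eff}$ and $b$ extend to $\mathbb N^J$. A *thread* is a nonzero $\sigma\in\mathbb N^J$ whose units all have one sort and whose roles can be ordered into a local run.

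By Lemma 9, every $x\in\mathcal F$ is given by a finite family of threads $(\sigma_a)_{a\in A}$, with $\operatorname{supp}x\subseteq A$, such that

$$\sum_{a\in A}b(\sigma_a)=0\qquad\text{and}\qquad x(a)=\mathrm{eff}(\sigma_a).\tag{1}$$

An *item* is a unit or a thread. A thread consisting of one unit is distinguished from that unit. A *direction* $D$ is a finite multiset of items whose values under $b$ sum to zero. For $\kappa\ge1$, a *$\kappa$-block of $D$* is a marking built as follows.

- For each unit $j$ in $D$, add $\kappa\,\mathrm{eff}(j)$ to some name. Units of different sorts use different names.
- For each thread $s$ in $D$, put $\mathrm{eff}(s)$ on each of $\kappa$ names that are used for nothing else.

A $\kappa$-block thus accounts for $\kappa$ copies of each item of $D$.

**Lemma 13.** For every direction $D$ there is $\kappa(D)\ge1$ such that all $\kappa$-blocks of $D$ lie in $\mathcal F$ whenever $\kappa(D)$ divides $\kappa$.

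*Proof.* Let $x$ be a $1$-block built on names outside $M_0$. Let $E$ consist of $\operatorname{supp}M_0$ and the names used for units. The $\kappa$-block with the same placement of units is $\kappa\cdot_E x$. There are finitely many placements up to renaming, and $\mathcal F$ is closed under sums. By (ii), it suffices to show that $(x,E)$ is a pump.

For each thread in $D$, choose a local run $q_1\dots q_\ell$ with vectors $m_0,\dots,m_\ell$. Let $a_\ell$ be the name of this thread in $x$, and let $a_1,\dots,a_{\ell-1}$ be new names. Let $a_i$ play $q_i$ once, and let the names in $E$ play the roles of their units. This is a balanced family of pure vectors. By Lemma 9 it comes from a multiset $U$ of firings.

We construct $y\in\mathcal R$ that enables $U$ and satisfies $y(a_i)=m_{i-1}$ for all threads and all $i$. Choose enough helper names. Take $z\in\mathcal F$ that avoids all $a_i$ and has many tokens of each helper name and each name in $E$ on every free place. From $M_0+z$, let each $a_i$ perform $q_1\dots q_{i-1}$, with helpers in the other roles. The result is $y$.

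After $U$ fires, $a_i$ holds $m_i$. Let $\pi$ map $a_i$ to $a_{i-1}$ for $i\ge2$, and $a_1$ to $a_\ell$, for each thread. Since $m_0=0$, the marking reached is $\pi y+x$, and no $a_\ell$ occurs in $\pi y$. ∎

### 4.2. Decomposition into blocks

We want to cut each $\sigma_a$ in (1) into one small thread and packets of units, and to assemble these into blocks. There is a circularity. The permitted packet sizes depend on the threads through $\kappa$, while the threads needed depend on the packet sizes. We resolve it by treating the names in rounds of decreasing frequency.

**Proposition 14.** For every sequence $x_1,x_2,\dots$ in $\mathcal F$ there are a finite $G\subseteq\mathcal F$ and a bound $B$ such that infinitely many $x_n$ have the form $r+g$, with $r$ a marking of size at most $B$ and $g\in\langle G\rangle$.

*Proof.* Represent each $x_n$ as in (1). We suppress $n$ and pass to subsequences freely. "Bounded" means bounded independently of $n$.

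*Packets.* Let $Y$ be a finite set of items such that the convex cone generated by $b(Y)$ is a linear subspace. Let $g\in\mathbb N^J$ have $b(g)$ in this subspace. Then some direction $D_g$ consists of the units of $cg$, for an integer $c\ge1$, together with items of $Y$. We call $\kappa(D_g)\,cg$ the *packet of $g$ over $Y$*. A packet lying on one name can be completed to a $\kappa(D_g)$-block by copies of items of $Y$.

We use the following consequence of Dickson's lemma.

(∗) Let $\Sigma\subseteq g_0+\mathbb Ng_1+\dots+\mathbb Ng_r$, and fix a packet for each of $g_1,\dots,g_r$. Then all members of $\Sigma$ arise from a finite subset of $\Sigma$ by adding packets.

To see this, choose coefficient vectors, group them by their residues modulo the packet multipliers, and take the minimal ones in each group.

*Supplies.* We will reserve names for certain threads. The *supply* of a thread is the number of names reserved for it. The supply of a unit $j$ at level $C$ is $\sum_a\max(\sigma_a(j)-C,0)$. Estimates of supplies are meant for every fixed $C$ and all sufficiently large $n$.

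*Rounds.* A round starts with a set $U\subseteq A$ of unfinished names, which depends on $n$, and a finite set $Z$ of items, which does not. The cone generated by $b(Z)$ is a subspace $V$, and $b(\sigma_a)\in V$ for $a\notin U$. By (1), we have $\sum_{a\in U}b(\sigma_a)\in V$. Initially $U=A$, $Z=\emptyset$ and $V=\{0\}$.

We may assume that $u=|U|$ is bounded or tends to infinity. In the first case we stop and call the names in $U$ *exceptional*. In the second case the round has three stages.

**Stage 1: units with infinite mean.** We may assume that the limits

$$\mu_j=\lim\frac1u\sum_{a\in U}\sigma_a(j)\in[0,\infty]$$

exist. Let $J_\infty=\{j:\mu_j=\infty\}$ and $Z'=Z\cup J_\infty$. For $j\in J_\infty$, the supply of $j$ divided by $u$ tends to infinity.

The cone generated by $b(Z')$ is a subspace $V'$. Otherwise, Farkas' lemma gives a linear form $\varphi$ that is nonnegative on this cone, hence zero on $V$, and positive on $b(j)$ for some $j\in J_\infty$. Then $\frac1u\varphi(\sum_{a\in U}b(\sigma_a))$ would be zero and also tend to infinity.

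For each $j\in J_\infty$, fix a packet of $j$ over $Z'$. Call these packets *cheap*.

**Stage 2: frequent threads.** Let $\sigma^\circ$ be $\sigma$ with its coordinates in $J_\infty$ set to zero. By diagonalization we may assume that, for every $\tau$, the proportion of $a\in U$ with $\sigma_a^\circ=\tau$ converges to some $p_\tau$. The mean of $|\sigma_a^\circ|$ is bounded, so $\sum_\tau p_\tau=1$. Hence the mean of any bounded function of $\sigma_a^\circ$ converges to its expectation under $p$.

For $j\notin J_\infty$, Fatou's lemma gives $\varepsilon_j:=\mu_j-\sum_\tau p_\tau\tau(j)\ge0$. Since $\sum_{a\in U}b(\sigma_a^\circ)\in V'$, passing to the limit yields

$$\sum_\tau p_\tau\,b(\tau)+\sum_{j\notin J_\infty}\varepsilon_j\,b(j)\in V'.\tag{2}$$

Let $V''$ be the real span of $V'$ and the vectors that have positive coefficients in (2). Together with $V'$, these vectors generate $V''$ as a convex cone. Otherwise some nonzero linear form on $V''$ would vanish on $V'$ and be nonnegative on all of them, contradicting (2). Finitely many of them therefore suffice. Call the corresponding vectors $\tau$ *selected*.

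By (∗), for each $\tau$ there is a finite set $S_\tau$ of threads from which all threads with $\sigma^\circ=\tau$ arise by adding cheap packets. For each selected $\tau$, we may assume that one $s_\tau\in S_\tau$ serves in this way for a positive proportion of $U$. Reserve those names for $s_\tau$.

Let $Z''$ consist of $Z'$, the threads $s_\tau$, and the units $j$ with $\varepsilon_j>0$. Since $b(s_\tau)-b(\tau)\in V'$, the set $b(Z'')$ generates $V''$ as a cone. There is $\delta>0$ such that each item of $Z''\setminus Z'$ has supply at least $\delta u$. For threads this holds by construction. For units it holds with $\delta$ independent of $C$, because

$$\frac1u\sum_{a\in U}\max(\sigma_a(j)-C,0)\ \longrightarrow\ \mu_j-\sum_\tau p_\tau\min(\tau(j),C)\ \ge\ \varepsilon_j .$$

**Stage 3: finishing names.** The monoid $\{g\in\mathbb N^J: g=g^\circ,\ b(g)\in V''\}$ has a finite set $\Gamma$ of nonzero generators, since $V''$ is a rational subspace. Fix a packet over $Z''$ for each $g\in\Gamma$, and call these packets *costly*. Let $c_0$ bound the numbers $\kappa(D_g)|D_g|$ for $g\in\Gamma$. Choose $L$, at least as large as $|\tau|$ for all selected $\tau$, such that

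$$c_0\sum_{|\tau|>L}p_\tau|\tau|<\delta/2.\tag{3}$$

Declare $a\in U$ *finished* if $b(\sigma_a)\in V''$. Then $\sigma_a$ is a sum of members of $\Gamma\cup J_\infty$. By (∗), we can write it as a thread from a fixed finite set plus packets of this round. If $|\sigma_a^\circ|\le L$, we use a thread from $S_{\sigma_a^\circ}$ and only cheap packets. For names reserved for $s_\tau$, we use $s_\tau$.

Every $a\in U$ with $p_{\sigma_a^\circ}>0$ is finished, so only $o(u)$ names remain. They enter the next round, together with $Z''$ and $V''$. From the second round on, all $a\in U$ satisfy $b(\sigma_a)\notin V$, so the subspace grows strictly. There are therefore finitely many rounds.

*The stock.* Let $S$ be the finite set of threads used in all rounds. The directions over $S\cup J$ generate a rational polyhedral cone. Let the directions $D^1,\dots,D^r$ generate this cone. Choose $K\ge1$ divisible by all $\kappa(D^i)$ and by all $\kappa(D_g)$ used for packets.

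On each finished name, dissolve packets into *loose* units, in groups of $K$ packets of the same kind, until fewer than $K$ packets of each kind remain. On exceptional names, dissolve all of $\sigma_a$. The resulting *stock* consists of threads, packets and loose units.

The thread and the remaining packets of a name have size at most some constant $C$. So the stock of each unit, counted among the loose units, is at least its supply at level $C$. The stock of each thread is also at least its supply.

*The plan.* We plan one block for each remaining packet. We check that the stock covers the items needed to complete these blocks. Suppose the item $z$ first entered our item sets in a round with $u$ names. Earlier rounds do not need $z$, and later rounds need $o(u)$ copies.

- If $z$ entered in Stage 1, its own round needs $O(u)$ copies, while its supply divided by $u$ tends to infinity.
- If $z$ entered in Stage 2, its own round needs it only for costly packets. A name with $\sigma_a^\circ=\tau$ keeps none of these if $|\tau|\le L$, and at most $\min(|\tau|,K|\Gamma|)$ otherwise. This is a bounded function of $\tau$. By (3), the total need is at most $(\delta/2+o(1))u$, while the supply is at least $\delta u$.

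For large $n$ we can thus subtract all these blocks from the stock. What remains is a direction over $S\cup J$, so it equals $\sum_i\lambda_iD^i$ with $\lambda_i\ge0$. We also plan $\lfloor\lambda_i/K\rfloor$ many $K$-blocks of $D^i$. The plan now uses all but a bounded part of the stock, and exceeds the stock of no item.

*Building the blocks.* Cut the loose units into parcels of $K$ equal units lying on one name. This wastes only boundedly many units, all on exceptional names. There are finitely many kinds $(D,\kappa)$ of planned blocks, and $\kappa$ always divides $K$.

Build the blocks one at a time. For each unit $j$, each kind of block draws portions of $\kappa$ units from a parcel of its own, and opens a new parcel when that one is empty. Then choose the threads of the block among the unused ones, avoiding the boundedly many names that the block already uses. Units of different sorts lie on different names, because each $\sigma_a$ has a single sort.

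If a block cannot be built, skip it. This happens only when the unused stock of some item it needs is bounded. As the plan does not exceed the stock, only boundedly many unbuilt blocks then need this item. Hence boundedly many blocks are skipped in total.

So $x_n$ is a sum of blocks plus the effect of a bounded part of the stock, which is a marking of bounded size. The blocks lie in $\mathcal F$ by Lemma 13, and there are finitely many of them up to renaming. ∎

**Corollary 15.** Under (ii), $\mathcal F=\langle G\rangle$ for a finite set $G$.

*Proof.* Call a nonzero member of $\mathcal F$ *irreducible* if it is not a sum of two nonzero members. The irreducible markings generate $\mathcal F$. If there were infinitely many up to renaming, Proposition 14 and Corollary 11 would give two of them, $x$ and $x'$, with $0\ne x'-\pi x\in\mathcal F$. This contradicts the irreducibility of $x'$. ∎

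## 5. Handling the initial marking

We still assume (ii). Let $\mathcal F=\langle G\rangle$, where $G$ is a finite set of nonzero markings, each of size at most $h$. Let $\operatorname{dist}(M)$ be the least size of a marking $r$ with $M-r\in\mathcal F$. For all markings $M$ and $v$,

$$\operatorname{dist}(M+v)\le\operatorname{dist}(M)+|v|,\qquad \operatorname{dist}(M)\le\operatorname{dist}(M+v)+h|v|.\tag{4}$$

For the second inequality, move at most $|v|$ generators into the remainder, so that it covers $v$.

**Lemma 16.** For every $e$ there is a bound $B$ with the following property. Let $|E_0|\le e$, and suppose that for every finite $E\supseteq E_0$ some $n\cdot_E x$ lies in $\mathcal F$. Then $\operatorname{dist}(x)\le B$.

*Proof.* Take the members of $G$ as templates, with set of roles $Q$. Each role $q$ contributes a nonzero vector $\mathrm{eff}(q)\in\mathbb N^P$. For $a\in\operatorname{supp}x$, let $K_a$ be the convex hull of the finite set $\{\sigma\in\mathbb N^Q:\mathrm{eff}(\sigma)\le x(a)\}$.

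Put $B_1=h\sum_{g\in G}(e+|Q|+1)^{k_g}$. Let $\mathcal C$ be the rational polytope of balanced families $H\in\prod_aK_a$ with $\sum_a|\mathrm{eff}(H(a))|\ge|x|-B_1$. Let $f_{a,g}(H)$ be the load of $a$ for $g$, minus $n_g$.

*For any set $A$ of at most $|Q|$ names of $x$, some $H\in\mathcal C$ has $f_{a,g}(H)\le0$ for all $a\in A$ and all $g$.* Put $E=E_0\cup A$, and write some $n\cdot_E x$ as a sum of occurrences of templates. Classify these by their template and by which roles are played by which names of $E$. Delete fewer than $n$ occurrences from each class, so that its size is divisible by $n$.

For $a\in E$, let $H(a)$ be the remaining histogram at $a$ divided by $n$, which is an integer vector. For $a\notin E$, let $H(a)$ be its average over the $n$ copies of $a$. This family has the required properties.

*Some $H\in\mathcal C$ has $f_{a,g}(H)\le0$ for all $a$ and $g$.* Otherwise, separation gives coefficients $\mu_{a,g}\ge0$ with $\sum\mu_{a,g}f_{a,g}>0$ on $\mathcal C$. Suppose that $A_g=\{a:\mu_{a,g}>0\}$ has at least $k_g$ elements. Then

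$$\sum_{a\in A_g}f_{a,g}\le(k_g-|A_g|)\,n_g\le0 .$$

So we may subtract $\min_{a\in A_g}\mu_{a,g}$ from all these coefficients and keep the strict inequality. Repeating this, we reach $|A_g|<k_g$ for all $g$. This contradicts the previous claim.

*Rounding.* Choose such an $H$ with rational entries, and apply Lemmas 8 and 9 to an integer multiple of it. This gives each name a sort, and gives the sorted templates $\tau$ rational multiplicities $\theta_\tau$ that realize the sum of $H$ over each sort.

The Shapley–Folkman lemma [21] states that a point in a sum of convex hulls of subsets of $\mathbb R^Q$ can be written with all but at most $|Q|$ summands in the subsets themselves. So, without changing the sums over the sorts, we may assume that at most $|Q|$ vectors $H(a)\in K_a$ in each sort are not integral. Round these down. Each sort then loses at most $|Q|$ copies of each role.

The remaining roles suffice for $\max(\lfloor\theta_\tau\rfloor-|Q|,0)$ occurrences of each $\tau$. The names in each occurrence are distinct, since their sorts are. The sum of these occurrences lies in $\mathcal F$ and is at most $x$. Its size is at least $|x|-B_1$ minus a constant depending only on $G$. ∎

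**Proposition 17.** Under (ii), $\operatorname{dist}$ is bounded on $\mathcal R$, and (iii) holds.

*Proof.* Write a marking as $c+u$, where $u$ is its part on the free places and $c$ is its *control part*. Write $c\rightsquigarrow c'$ for reachability in the net with the free places deleted. Tokens on free places can always be supplied. So a sequence of $\ell$ firings witnessing $c\rightsquigarrow c'$ lifts to $c\to^*c'+v$, with $v$ on free places and $|v|=O(\ell)$. In this proof, all renamings fix $\operatorname{supp}M_0$.

*Reachable markings have finitely many control parts up to renaming.* Otherwise, König's lemma gives an infinite $\rightsquigarrow$-run through reachable control parts that are distinct up to renaming. Higman's lemma then gives $c\rightsquigarrow\pi c+v$ with $v\ne0$. Since $\pi$ has finite order, iterating gives $c\rightsquigarrow c+v'$ with $v'\ne0$.

This lifts to $y\to^*y+x$, where $y\in\mathcal R$ and $x$ marks a place that is not free. If $E$ contains all names of $x$ and $M_0$, then $(x,E)$ is a pump that is not parallel. This contradicts (ii).

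*Reversible segments.* Call a firing that changes the control part from $c$ to $c'$ *irreversible* if $c'\rightsquigarrow c$ fails. Since renamings have finite order, $c\rightsquigarrow\pi c$ implies $\pi c\rightsquigarrow c$. Hence the irreversible firings of a run start from control parts that are distinct up to renaming, and their number is bounded. By (4), each changes $\operatorname{dist}$ by a bounded amount.

It remains to consider a segment $c+u\to^*c'+u'$ of a run with $c'\rightsquigarrow c$, and to bound $\operatorname{dist}(c'+u')$ in terms of $B_0=\operatorname{dist}(c+u)$. Write $u=r+g$ with $|r|\le B_0$ and $g\in\mathcal F$. Choose $z\in\mathcal F$ with $z\ge r$ and $|z|=O(B_0)$. There are finitely many pairs $(c',c)$ up to renaming, so $c'\rightsquigarrow c$ has a witness of bounded length. Therefore

$$c\ \to^*\ c+g+z=c+u+(z-r)\ \to^*\ c'+u'+(z-r)\ \to^*\ c+x,$$

where $x=u'+(z-r)+v$ and $|v|$ is bounded.

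Choose $y\in\mathcal R$ of bounded size with control part $c$. Then $y\to^*y+x$. So $(x,E)$ is a pump for every finite $E\supseteq\operatorname{supp}y\cup\operatorname{supp}M_0$. By (ii) and Lemma 16, $\operatorname{dist}(x)$ is bounded. Now (4) bounds $\operatorname{dist}(c'+u')$ in terms of $B_0$. Thus $\operatorname{dist}$ is bounded on $\mathcal R$.

*Condition (iii).* Call $M\in\mathcal R$ *reduced* if it is not of the form $M'+z$ with $M'\in\mathcal R$ and $0\ne z\in\mathcal F$. Every reachable marking is a reduced one plus a member of $\mathcal F$. By Corollary 11, there are finitely many reduced markings up to renaming. Choose $k$ such that they lie in $\mathcal R_k$ and $G\subseteq\mathcal F_k$. ∎

## 6. Checking the criterion

**Proposition 18.** Given an open net, a marking $x$ and a finite set $E$ of names, it is decidable whether $n\cdot_E x\in\mathcal F$ for some $n\ge1$.

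*Proof.* A *type* is a transition together with an assignment of distinct names of $E$ to some of its roles. Its other roles are *outer*, and are to be played by names outside $E$. Outer roles of different types count as different. A type acts on the places $P\times E$ like a transition of a P/T net.

A *certificate* consists of a number $n\ge1$, a set $\Theta$ of types with multiplicities $m_\tau\ge1$, two linear orders $<_1,<_2$ on $\Theta$, and a finite list of nonempty local runs over the outer roles of $\Theta$. We require the following.

- **(C1)** Each outer role of each $\tau\in\Theta$ appears $m_\tau$ times in the list.
- **(C2)** The types, with their multiplicities, have total effect $n\,x|_E$ on $P\times E$. The nonzero final vectors of the local runs form $n$ copies of the multiset of nonzero $x(a)$ with $a\notin E$.
- **(C3)** Each place of $P\times E$ from which $\tau$ consumes is filled by some $\tau'<_1\tau$. Each outer role of $\tau$ appears somewhere preceded, in its local run, only by roles of types $<_1\tau$.
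- **(C4)** Each place of $P\times E$ filled by $\tau$ is marked by $x$ or is consumed from by some $\tau'>_2\tau$. Each outer role of $\tau$ appears somewhere followed, in its local run, only by roles of types $>_2\tau$.

A run from $0$ to $n\cdot_E x$ gives a certificate: order the types by their first and by their last firings.

Conversely, take a certificate. We build a P/T net with places $P\times E$ and a place $(\rho,i)$ for each position $i\ge1$ of each listed run $\rho$. A transition consists of a type $\tau\in\Theta$ and, for each of its outer roles, a position $(\rho,i)$ carrying that role. It acts on $P\times E$ as $\tau$ does. For each chosen position, it also fills $(\rho,i)$ and, if $i>1$, consumes from $(\rho,i-1)$.

Let $M^*$ be $n\,x|_E$ plus one token on the last position of each run. If $\tau$ has $r$ outer roles, give each of its $m_\tau^r$ transitions the weight $m_\tau^{1-r}$. By (C1) and (C2), this positive vector $\omega$ of weights has effect $M^*$. We show that a multiple of $M^*$ is reachable from $0$, following the argument of [10].

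The markings reachable from $0$ are closed under sums. So a transition can fire if each place it consumes from can be marked. Suppose that some transition of type $\tau$ can fire. Exchanging one position, we can then mark any position $(\rho,i)$ that carries an outer role of $\tau$, provided that $i=1$ or $(\rho,i-1)$ can be marked. By (C3) and induction along $<_1$, every type has a transition that can fire. It follows that every transition can fire. By (C4), the same holds in the reversed net started from multiples of $M^*$.

Hence there are runs $0\to^*M_1$ and $M_2\to^*h'M^*$, for some $h'\ge1$, such that $M_1$ and $M_2$ mark every place from which a transition consumes. Let $\omega_1,\omega_2$ count their firings. For a suitable $m\ge h'$, the vector $q=m\omega-\omega_1-\omega_2$ is integral and nonnegative. Its effect is $M_2'-M_1$, where $M_2'=M_2+(m-h')M^*$. For large $L$, every marking $(L-i)M_1+iM_2'$ with $0\le i<L$ enables the step $q$. Thus

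$$0\to^*LM_1\to^*LM_2'\to^*Lm\,M^*.$$

In this run, give a fresh name outside $E$ to each token that enters a first position. A token on $(\rho,i)$ stands for a name that has performed $i$ roles of $\rho$. This yields a run of the open net from $0$ to $(Lmn)\cdot_E x$.

Finally, a counter system can search for a certificate. It guesses $\Theta$ and the two orders, and generates the local runs one after another in $|P|$ counters. One more counter holds the sum of these. At the end of each local run it subtracts $0$ or some $x(a)$ with $a\notin E$, and tests the sum for zero. The finite control checks (C3) and (C4). Further counters count outer roles and final vectors. At the end, the system guesses $n$ and the $m_\tau$ and verifies the linear equations (C1) and (C2) by emptying all counters.

This is a reachability question for a vector addition system with states in which one counter can be tested for zero. That problem is decidable [4, 20]. ∎

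*Proof of Theorem 6.* The equivalences follow from Propositions 12 and 17 and the remark after the theorem. To decide them, run two searches in parallel.

The first looks for $k$ with

$$\mathcal R_{(w+1)k+1}\subseteq\mathcal R_k+\langle\mathcal F_k\rangle.\tag{5}$$

For each $k$, this is a finite check up to renaming. Condition (iii) implies (5). Conversely, a firing from a member of $\mathcal R_k+\langle\mathcal F_k\rangle$ touches only the summand from $\mathcal R_k$ and at most $w$ others. Their sum lies in $\mathcal R_{(w+1)k}$. So (5) makes $\mathcal R_k+\langle\mathcal F_k\rangle$ closed under firing, which gives (iii).

The second search enumerates pumps with their witnessing runs, and uses Proposition 18 to look for one that is not parallel.

Exactly one search succeeds. If the first does for $N^+$, then by the proof of Lemma 4 the shapes of depth at most $k+1$ form a uniform prefix of $N$. Each has at most $w^{k+1}$ input conditions, so they can be read off a single instance. ∎

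## 7. Prefix size & distinct identifiers

### 7.1. Prefixes of polynomial size

Call a prefix for $N_\nu$ *symmetric* if it is invariant under permuting the input conditions of each input place. An instance is *bounded* if its reachable markings have bounded size. This holds, for example, if no transition produces more tokens than it consumes.

**Theorem 19.** Let $N$ be a parameterized net all of whose instances are bounded. The instances have symmetric complete prefixes of size polynomial in $|\nu|$ if and only if $N$ has a uniform complete finite prefix. In particular, this property is decidable for such nets.

*Proof.* An event is determined by its shape and by the placement of its input conditions. A uniform prefix therefore gives symmetric prefixes of polynomial size.

Suppose there is no uniform prefix. Apply Theorem 6 and Proposition 12 to $N^+$. We obtain instances $\nu_n=\nu'+n\nu''$ and markings $X_n$, reachable in $N_{\nu_n}$, for which the number of steps needed tends to infinity. Assume that these instances have symmetric complete prefixes of size $O(n^c)$, for an integer $c\ge1$.

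Call an input condition on $p$ *growing* if $\nu''(p)>0$. Suppose an event of the prefix has more than $c$ growing conditions in its past. A causally minimal such event has between $c+1$ and $wc$ of them, so it has $\Omega(n^{c+1})$ symmetric images. This is impossible for large $n$. Hence there is a constant $c'$ such that, for large $n$, every event has at most $c'$ initial conditions in its past.

Take an instantiated configuration representing $X_n$. Let $C_A$ be the set of its events whose past contains exactly the set $A$ of initial conditions. The events of $C_A$ transform a marking $u_A$ into a marking $u_A'$. Both are parts of markings reachable in an instance with at most $c'$ inputs, so they have bounded size. There are thus finitely many pairs $(u_A,u_A')$ up to renaming, and $u_A\to^*u_A'$ has a witness of at most $B$ firings, for a constant $B$.

Different sets $C_A$ with the same $|A|$ are concurrent, and their other causal predecessors belong to smaller sets $A$. Replacing each $C_A$ by its short witness reaches $X_n$ within $c'B$ steps, a contradiction. ∎

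### 7.2. Inputs with distinct names

**Theorem 20.** Suppose that every variable of a transition occurs on one of its input arcs. Restrict the instances so that the input tokens carry pairwise distinct names outside $M_0$. Then it is decidable whether a uniform complete finite prefix exists.

*Proof.* The equivalence of (1) and (2) in Lemma 4 holds unchanged, so we decide (2). Call $M(a)$ the *profile* of $a$. A step multiplies the number of tokens of a name by at most a constant. So (2) implies that profiles are bounded.

Suppose that profiles have size at most $B$. Count the names with each nonzero profile, using separate places for each name of $M_0$. This gives a P/T net with input places. Its steps are steps of $N$. Conversely, each firing in a step of $N$ shares names with boundedly many others, so the step splits into boundedly many steps of the P/T net.

Turn this P/T net into a net with names. Use a different variable for each token consumed or produced, and add transitions that change the name of a token. This changes the number of steps needed by at most one, so Theorem 6 decides (2). Whether a given $B$ bounds the profiles is a coverability question for the P/T net, so we can search for $B$.

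It remains to give a search that halts whenever profiles are unbounded, and only if (2) fails. Let $\Phi$ consist of $0$ and all vectors below a profile that occurs in a run from input tokens alone. In such runs, the partners of a name can be prepared in disjoint runs. So a name can perform any sequence of roles that is enabled from its input token and uses only transitions that fire in some such run. These transitions are found by iterated coverability tests in the P/T net whose transitions are the roles. The Karp–Miller construction [15] then decides whether $\Phi$ is finite, and computes it if so. If $\Phi$ is infinite, we halt.

Otherwise, call a name *big* if its profile is not in $\Phi$. In a configuration of bounded depth, boundedly many events depend on $M_0$, and the others form a run from inputs alone. Under (2), the big names therefore carry boundedly many tokens in total.

We search for a marking $c$ below a reachable marking, and a run from $c$ plus new inputs to some $\pi c+v$, where $v$ has a big name. Repeating this run puts unboundedly many tokens on big names, so (2) fails.

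Such a run exists if profiles are unbounded. Consider markings with only big names, and the following moves: add at most $w$ new names with profiles in $\Phi$, fire a transition, and delete all names that are not big. From the big part of $M_0$, these moves reach the big part of every reachable marking. Every sequence of moves is covered by a real run with new inputs, and the moves are finitely branching up to renaming.

The lemmas of König and Higman give a sequence of moves passing through markings $c_1,c_2,\dots$ with $c_j\ge\pi_jc_1$ and $|c_j|\to\infty$. For large $j$, either $c_j$ has more names than $c_1$, or the difference $c_j-\pi_jc_1$ is large on a single name. In both cases the difference has a big name. ∎

## 8. Conclusions and outlook

We characterized the nets with unordered data for which one finite prefix of the symbolic unfolding is complete for every number of input tokens, and showed that they can be recognized. For these nets, condition (iii) gives an exact and computable description of all reachable markings. For the others, the algorithm returns a pump whose repetitions require more and more steps.

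The restriction to one name per token cannot simply be dropped. Without input places, a uniform prefix exists exactly when the net is bounded, and boundedness is undecidable when tokens carry pairs of names [17]. For the same reason, our problem is at least as hard as boundedness with unordered data, which is non-elementary [18].

Our proof gives no upper bound on the complexity. It does not cover ordered data, or distinct identifiers combined with transitions that invent names. Theorem 19 also leaves open the size of prefixes that break the symmetry between input tokens.
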